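# The Price of Private Information in Offline Human-Machine Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players cooperate in a turn-based game, and one of them acts on private information that never reaches the logs. We determine how much reward this costs a learner who has only the logs. Fu et al. (2022) proposed to remove the cost by using the previous move as an instrument. We show that their identifying equations are always singular, and we give an answer that needs neither instruments nor proxies. Let $K$ be the mutual information between the private information and one logged game, $T$ a mixing time, and $C$ a coverage coefficient. For exogenous private information, the minimax regret over $H$ moves with unlimited data is $\Theta(\min\{H,CT^2K\})$. A bounded secret therefore costs a bounded total reward, however long the game and even if it confounds every move. A pessimistic algorithm attains this rate without knowing $K$, under coverage of a single policy pair. The hidden types need not be finite, separated or identifiable, and the dynamics may be nonstationary. The upper bounds rest on an exponential inequality: two types that can explain the same log assign it nearly the same doubly robust score.

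## 1. Introduction

Logs of humans and machines working together are easy to collect and hard to learn from. A chatbot's log omits what the customer wanted, and a trading assistant's log omits what the trader knew. Such information drives both the recorded moves and their consequences. A move can then look good merely because of when it was chosen.

Fu et al. (2022) modeled this as a cooperative turn-based game between Alice and Bob. They asked how to learn a good policy pair when Bob's private information is missing from the data. Like much of the work on confounded reinforcement learning (RL), they take that information to be drawn afresh at each turn. The theory of repeated games suggests that persistence should help. A player who keeps acting on the same secret gives it away (Aumann and Maschler 1995), and a secret that has been given away can no longer confound. This paper turns that observation into a sharp rate of exchange between information and reward.

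### 1.1 Brief Problem Statement and Challenges

The learner sees $n$ independent games of $H$ moves, with rewards in $[0,1]$. In each game a hidden type governs both the dynamics and the logged behavior. The goal is to compete with the best policy pair in a class $\Pi$.

There are three obstacles. First, the type cannot be recovered, and different populations of types can produce identical logs. Second, a direct information argument gives an error that grows with $H$ and is exponential in the mixing time (§4). Third, the logs may cover only a few of the candidate policies.

### 1.2 Main Results and Contributions

Given a class $\mathcal M$ of games that contains the truth, we construct a policy pair $\hat\pi$ such that, for every covered $\pi^*\in\Pi$,
$$
J(\pi^*)-\mathbb E J(\hat\pi)\lesssim CT^2K+\frac{CT^2\log(|\mathcal M||\Pi|)}{n}+\sqrt{\frac{(H^2+CT^2H)\log|\Pi|}{n}}.\tag{1}
$$
Values range over $[0,H]$, but the only term that survives as $n\to\infty$ has no factor of $H$.

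**Main Contributions.** First, we show that the instrumental variable equations of Fu et al. never have a unique solution, and that their orthogonality conditions do not determine the sign of a causal effect (Proposition 1).

Second, we show that the logs determine the value of a covered policy pair to within $O(CT^2K)$. A latent variable model that fits the logs with a low-information latent variable yields an estimator close to that of an oracle who sees the types. This holds even when the model's latent variable is wrong (Theorem 1).

Third, we prove (1) and a lower bound that matches its first term in $C$, $T$ and $K$ simultaneously (Theorems 2 and 3).

**Related Work.** Confounded RL usually relies on instruments, on proxies with rank conditions (Tennenholtz et al. 2020, Bennett and Kallus 2021), or on a bound on the strength of confounding at each step (Kallus and Zhou 2020, Bruns-Smith 2021). The closest result is that of Kausik et al. (2024), who obtain consistent evaluation by clustering long trajectories. They assume finitely many fixed types, stationary dynamics, and separation between types. We drop all three assumptions and characterize the error that remains. Pace et al. (2023) are pessimistic over latent models compatible with the data. Theorem 1 bounds how far such models can disagree.

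Jiang et al. (2023) bound the effect of a single decision through the entropy of the confounder. Their bounds gain most when that entropy is small, whereas ours are informative whenever $CT^2K\ll H$. In panel data, incidental parameters cause a bias inversely proportional to the panel length (Hahn and Newey 2004). Doubly robust estimators are also available for latent factor models (Abadie et al. 2024, Deaner et al. 2025). Those results use parametric, low-rank or smooth structure, while we use only an information bound and evaluate policies that control the state. Adjusting for a fitted latent variable was proposed by Wang and Blei (2019) and criticized for lack of identification (D'Amour 2019). Theorem 1 gives a sequential form of that idea which needs no identification.

We borrow three tools. Our score adapts the doubly robust score of Kallus and Uehara (2020). Square-root likelihoods come from minimum complexity estimation (Barron and Cover 1991, Zhang 2006). Pessimism over models follows Uehara and Sun (2022). The new ingredient is Lemma 1.

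We set up the game in §2, examine instruments in §3, and prove a simpler bound in §4. The main results are in §5, and the remaining proofs are in the appendices.

**Notations.** We write $D^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ for the squared Hellinger distance, so $\mathrm{TV}\le D$ and $D^2\le\mathrm{KL}$. We write $\langle\mu,f\rangle=\sum\mu f$. The symbol $\lesssim$ hides absolute constants, which we have not optimized.

## 2. Problem Formulation

Alice moves at odd steps and Bob at even steps $h\le H$. The *position* $X_h$ contains the public state, Alice's private information, the last reward and, if it matters, the previous move. Positions lie in a countable set, whose size enters no bound, and $X_1$ is fixed. The mover chooses $A_h$ from a finite set. The team then receives $r(X_{h+1})\in[0,1]$.

Bob's private information is $V_h=v_h(X_h,Z)$, where $Z$ is an arbitrary random element drawn before play. This is what we mean by *exogenous*. It includes a fixed trait and any hidden process unaffected by play. It also includes memoryless private information, by taking $Z$ to be a sequence of independent seeds.

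The law of the next position is determined by $Z$ and the *input* $Y_h=\phi(X_h,A_h)$, where $\phi$ is known. By default $Y_h=(X_h,A_h)$. Let $\mathcal F_h$ denote the history $(X_1,A_1,\dots,X_h)$, which is trivial for $h\le1$. Each value of $Z$ determines a *type*
$$
\theta=\big(p_h(x\mid y),\ b_h(a\mid\mathcal F_h)\big)_{h\le H},
$$
consisting of transition kernels and a behavior policy that may use the whole history. A *game* is a probability distribution $\rho$ over types.

### 2.1 Value Functions

A policy pair $\pi$ is a sequence of rules $\pi_h(a\mid x)$, used by Alice for odd $h$ and by Bob for even $h$. The finite class $\Pi$ may impose any restriction, such as that Bob ignores Alice's private information.

The map $\phi$ also allows guidance rules that exploit Bob's secret, as in Wang et al. (2022). Suppose his behavior depends only on the position and $V_h$. Append the move he proposes to $X_h$, and let $\phi$ delete it. Proposals are recorded, because in the logs they are always executed. Then $\Pi$ may contain rules that accept or override them.

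For a type $\theta$ and a pair $\pi$, let $d_h$ be the law of $Y_h$ under $\pi$, and define
$$
f_h(x)=\mathbb E^\pi_\theta\Big[\sum_{t=h}^{H+1}r(X_t)\,\Big|\,X_h=x\Big],\qquad Q_h(y)=\langle p_h(\cdot\mid y),f_{h+1}\rangle .
$$
The expected total rewards are $J_\theta(\pi)=f_1(X_1)-r(X_1)$ and $J_\rho(\pi)=\int J_\theta(\pi)\rho(d\theta)$. We omit $\rho$ for the true game.

**Assumption 1 (Mixing).** There is an integer $T\ge1$ with the following property. For every type considered, every $\pi\in\Pi$ and every $h\le H+1-T$, the laws of $X_{h+T}$ under $\pi$ from any two values of $X_h$ are within total variation $1/2$.

It follows that the oscillation of $f_h$ is at most $\sum_{j\ge0}2^{-\lfloor j/T\rfloor}=2T$. The assumption is conditional on the type, so the secret itself need not mix.

### 2.2 Data Collection Process

For $i\le n$, a type $\theta_i\sim\rho$ is drawn independently and the players follow its behavior policy. Only the log $\tau_i=(X_1,A_1,\dots,X_{H+1})$ is recorded. Let $P_\theta$ be the law of the log under type $\theta$, and let $P=\int P_\theta\,\rho(d\theta)$. The *leak* of the game is
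$$
K=I(\theta;\tau)=I(Z;\tau)=\mathbb E\log\frac{P_\theta(\tau)}{P(\tau)} .
$$
We assume that it is finite. Counting and covering give the following examples.

- If the secret has $N$ values, then $K\le\log N$.
- If $Z$ is an $N$-valued sequence that changes at most $j$ times, then $K\le(j+1)\log(NH)$.
- If $Z$ lies in the unit ball of $\mathbb R^k$ and $\mathrm{KL}(P_z\|P_{z'})\le H\|z-z'\|^2$, then $K\le k\log(3\sqrt H)+1$.

For memoryless private information, $K$ can be of order $H$.

Let $m_h(y)=P_\theta(Y_h=y\mid\mathcal F_{h-T})$. We compute it from the kernels of $\theta$, so it is defined on every history. Fix $C\ge1$.

**Definition 1 (Coverage).** A type $\theta$ *covers* $\pi$ if $d_h(y)\le C\,m_h(y)$ for all $h$ and $y$, $P_\theta$-almost surely. A game covers $\pi$ if almost all its types do.

If the position and the behavior restart at least every $T$ steps, this is the usual single-policy concentrability within each type. In general the conditioning on $\mathcal F_{h-T}$ cannot be dropped (Remark 1).

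## 3. Identification under Instrumental Variables: A Detour

Consider the basic setting in §3 of Fu et al. (2022), conditional on the observed state. There is an outcome $R$, a binary action $A$, a binary instrument $B$ and a hidden variable $V$ independent of $B$. The targets $\vartheta_a,\vartheta_z,\vartheta_{az}$ are the average coefficients of $A$, $B$ and $AB$ in $\mathbb E[R\mid A,B,V]$. Put
$$
q=\mathbb EB,\qquad \tilde A=A-\mathbb E[A\mid B],\qquad \tilde R=R-\vartheta_aA-\vartheta_{az}AB.
$$
The three identification lemmas in their appendix state that
$$
\mathbb E[(B-q)\tilde A\tilde R]=0,\quad \mathbb E[(B-q)(\tilde R-\vartheta_zB)]=0,\quad \mathrm{Cov}\big(B(B-q),\tilde A\tilde R\big)=0.\tag{2}
$$
Their identification theorem assumes that the solution is unique. As printed, it repeats the second equation in place of the third.

**Proposition 1.** *The system (2) is singular for every distribution. Moreover, there are two models that satisfy the relevance, independence and orthogonality conditions of that setting, have the same observed law, and have effects of $A$ with opposite signs.*

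*Proof.* Since $B^2=B$, we have $B(B-q)=(1-q)B$. The third equation is therefore $1-q$ times the first.

Let $B\in\{0,1\}$ and $V\in\{-1,1\}$ be independent and uniform, and let $\mathbb P(A=1\mid B,V)=\frac12+\frac B4+\frac V8$. Put $c(a,b)=\mathbb E[V\mid A=a,B=b]$. Its values at $(1,0),(0,0),(1,1),(0,1)$ are $\frac14,-\frac14,\frac16,-\frac12$. In the two models, let $R$ be Bernoulli with mean $\frac12\pm\frac13(V-c(A,B))$.

In both, $R$ is a fair coin independent of $(A,B)$. The effect of $A$ is $\mp\frac16$ at $B=0$ and $\mp\frac29$ at $B=1$. The coefficients of $A,B,AB$ in the outcome model, and of $B$ in the action model, are constants. Each covariance required to vanish involves one of them. ∎

In their game, Fu et al. also set the mean baseline reward to zero. That is additional knowledge of a counterfactual mean, and it does not enter (2).

## 4. Warm-up: A Square-Root Bound

A short argument already shows why the leak matters. It combines the truncated importance weights of Hu and Wager (2023) with the entropy chain rule used in reputation theory (Gossner 2011).

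In this section only, $V_h$ may respond to past moves. We assume that, given $Z$, the pair $(X_h,V_h)$ is a controlled Markov chain that mixes under $\pi$ as in Assumption 1. Let $\bar b_h(a)=\mathbb P(A_h=a\mid\mathcal F_h)$, and set $\bar b_h=\pi_h$ on null histories. Define the leak through the moves as
$$
K_{\rm mv}=\sum_hI(Z,V_1,\dots,V_h;A_h\mid\mathcal F_h).
$$
In the model of §2, the chain rule gives $K_{\rm mv}\le K$.

**Proposition 2.** *Suppose $\pi_h(a\mid X_h)\le\Gamma\bar b_h(a)$ always. For an integer $j\ge1$, let $\ell=jT$ and $W_h=\prod_{t=\max(1,h-\ell+1)}^h\pi_t(A_t\mid X_t)/\bar b_t(A_t)$. Then*
$$
\Big|J(\pi)-\sum_h\mathbb E[W_h\,r(X_{h+1})]\Big|\le2^{-j}H+2\sqrt{\Gamma^\ell\,\ell\,HK_{\rm mv}} .
$$

*Proof.* Let $\mathbb P_h$ be the law of all variables, hidden ones included, up to $X_{h+1}$. Let $\tilde{\mathbb P}_h$ be their law when the moves appearing in $W_h$ are drawn from $\bar b$ instead. By the chain rule, $\sum_h\mathrm{KL}(\mathbb P_h\|\tilde{\mathbb P}_h)\le\ell K_{\rm mv}$.

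Under $\tilde{\mathbb P}_h$ these moves are unconfounded. Hence the mean of $W_hr(X_{h+1})$ is the expected reward after following $\pi$ for these moves. By mixing, it is within $2^{-j}$ of the expected reward of $\pi$ at step $h$.

Under both laws $W_h$ has mean one and is at most $\Gamma^\ell$, so its second moment is at most $\Gamma^\ell$. By Cauchy–Schwarz, the two means of $W_hr(X_{h+1})$ differ by at most $2\Gamma^{\ell/2}D(\mathbb P_h,\tilde{\mathbb P}_h)$. Sum over $h$, and use $D^2\le\mathrm{KL}$ and Cauchy–Schwarz again. ∎

For fixed $\Gamma$ and $T$, the value per move is thus identified in the limit whenever $K_{\rm mv}=o(H)$. We now return to §2 and remove both the growth in $H$ and the exponential factor.

## 5. Policy Learning Method for Multi-Stage Game

Throughout this section Assumption 1 holds and $\lambda=1/(4000\,CT^2)$.

### 5.1 Evaluation of Expected Total Rewards

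Each type assigns a *score* to a log:
$$
\psi^\pi_\theta(\tau)=J_\theta(\pi)+\sum_{h=1}^Hw_h\delta_h,\qquad w_h=\min\Big\{C,\frac{d_h(Y_h)}{m_h(Y_h)}\Big\},\qquad \delta_h=f_{h+1}(X_{h+1})-Q_h(Y_h).
$$
All quantities on the right are computed from $\theta$ and $\pi$. We set $w_h=C$ if the denominator vanishes. Under $P_\theta$ the sum is a martingale, so the score has mean $J_\theta(\pi)$ whether or not $\pi$ is covered. An oracle who knew the types could use the unbiased estimator
$$
J^{\rm or}(\pi)=\frac1n\sum_i\psi^\pi_{\theta_i}(\tau_i).
$$

Now take any *working game* $\rho'$, for instance one fitted on a separate sample. Let $P'$ be its law of logs and $\rho'(\cdot\mid\tau)$ its posterior. Our estimator is
$$
\hat J(\pi)=\frac1n\sum_i\int\psi^\pi_{\theta'}(\tau_i)\,\rho'(d\theta'\mid\tau_i).
$$

### 5.2 Pessimistic Policy Learning Method

For learning, we replace the posterior mean by a soft minimum:
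$$
\Lambda^\pi_{\rho'}(\tau)=-\frac1\lambda\log\int\sqrt{P_{\theta'}(\tau)}\;e^{-\lambda\psi^\pi_{\theta'}(\tau)}\,\rho'(d\theta').
$$
This is small when some plausible type both explains the log and gives $\pi$ a low score. Given a finite class $\mathcal M$ of games, we return
$$
\hat\pi\in\arg\max_{\pi\in\Pi}\ \min_{\rho'\in\mathcal M}\ \frac1n\sum_i\Lambda^\pi_{\rho'}(\tau_i).\tag{3}
$$
The method uses $C$ and $T$, but not $K$.

### 5.3 Theoretical Results

The upper bounds follow from two lemmas, proved in Appendices B and C.

**Lemma 1 (Two-type inequality).** *If $\theta$ covers $\pi$, then for every type $\theta'$ and both signs,*
$$
\sum_\tau\sqrt{P_\theta(\tau)P_{\theta'}(\tau)}\,\exp\big\{\pm\lambda\big(\psi^\pi_\theta(\tau)-\psi^\pi_{\theta'}(\tau)\big)\big\}\le1 .
$$

Two types that are hard to tell apart can have values that differ by order $\sqrt H$. Each score also fluctuates on that scale. The lemma says that, on logs both types can explain, these errors cancel up to order $CT^2$.

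**Lemma 2.** *Without any coverage assumption,*
$$
\mathbb E\max_{\pi\in\Pi}\{J^{\rm or}(\pi)-J(\pi)\}\lesssim\sqrt{\frac{(H^2+CT^2H)\log|\Pi|}{n}}+\frac{CT^2\log|\Pi|}{n}.
$$

**Theorem 1 (Evaluation and identification).** *Suppose the true game $\rho$ covers $\pi$. For a working game $\rho'$, let $K'=\mathbb E_{\tau\sim P}\,\mathrm{KL}(\rho'(\cdot\mid\tau)\|\rho')$, and assume that $K'$ and $\mathrm{KL}(P\|P')$ are finite. Then*
$$
\mathbb E\big|\hat J(\pi)-J^{\rm or}(\pi)\big|\le\frac{K+K'+\mathrm{KL}(P\|P')}{2\lambda}+\frac{\log2}{\lambda n}.
$$
*If $P'=P$, then $K'$ is the leak of $\rho'$, and*
$$
|J_\rho(\pi)-J_{\rho'}(\pi)|\le2000\,CT^2(K+K').\tag{4}
$$

*Proof.* Draw $\theta'_i\sim\rho'(\cdot\mid\tau_i)$ independently. The triple $(\theta_i,\tau_i,\theta_i')$ has law $\rho(d\theta)\rho'(d\theta')P_\theta(\tau)P_{\theta'}(\tau)/P'(\tau)$. Put
$$
U_i=\psi^\pi_{\theta_i}(\tau_i)-\psi^\pi_{\theta_i'}(\tau_i),\qquad\kappa_i=\log\frac{\sqrt{P_{\theta_i}(\tau_i)P_{\theta'_i}(\tau_i)}}{P'(\tau_i)} .
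$$
Lemma 1 gives $\mathbb Ee^{\pm\lambda U_i-\kappa_i}\le1$. Also
$$
2\mathbb E\kappa_i=\mathbb E\Big[\log\frac{P_\theta}P+\log\frac{P_{\theta'}}{P'}+\log\frac P{P'}\Big]=K+K'+\mathrm{KL}(P\|P').
$$
By independence, $\mathbb E\exp(\lambda|\sum_iU_i|-\sum_i\kappa_i)\le2$. Jensen's inequality gives $\lambda\mathbb E|\sum_iU_i|\le n\mathbb E\kappa_1+\log2$. Averaging over the $\theta_i'$ inside the absolute value proves the first claim.

If $P'=P$, then $(\theta_1',\tau_1)$ is distributed as in the game $\rho'$, so $\mathbb EU_1=J_\rho(\pi)-J_{\rho'}(\pi)$. Jensen's inequality for each sign gives $\lambda|\mathbb EU_1|\le\mathbb E\kappa_1$, which is (4). ∎

The working game need not cover $\pi$ or share any type with the truth. It enters only through its excess log loss and through $K'$. Held-out logs suffice to compare working games on both counts.

**Theorem 2 (Learning).** *If $\rho\in\mathcal M$, the pair $\hat\pi$ in (3) satisfies (1) for every $\pi^*\in\Pi$ that $\rho$ covers.*

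*Proof.* Let $\tilde\Lambda^\pi_{\rho'}(\tau)=\Lambda^\pi_{\rho'}(\tau)+(2\lambda)^{-1}\log P(\tau)$. The added term depends on neither $\pi$ nor $\rho'$. Hence $\hat\pi$ maximizes
$$
\underline J(\pi)=\min_{\rho'\in\mathcal M}\frac1n\sum_i\tilde\Lambda^\pi_{\rho'}(\tau_i).
$$
Let $\iota=\log(P_\theta(\tau)/P(\tau))$, which has mean $K$.

We first bound $\underline J(\pi^*)$ from below. For each $\rho'$, Lemma 1 gives
$$
\mathbb E\exp\big\{\lambda\psi^{\pi^*}_\theta-\iota/2-\lambda\tilde\Lambda^{\pi^*}_{\rho'}\big\}
=\iint\sum_\tau\sqrt{P_\theta P_{\theta'}}\,e^{\lambda(\psi^{\pi^*}_\theta-\psi^{\pi^*}_{\theta'})}\rho(d\theta)\rho'(d\theta')\le1 .
$$
Multiply over the $n$ games, sum over $\mathcal M$, and apply Jensen's inequality. This gives
$$
\mathbb E\underline J(\pi^*)\ge J(\pi^*)-\frac K{2\lambda}-\frac{\log|\mathcal M|}{\lambda n}.\tag{5}
$$

We next bound $\underline J(\hat\pi)$ from above, by choosing $\rho'=\rho$. The true posterior has density $e^\iota$ with respect to $\rho$. So for every $\pi$,
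$$
\tilde\Lambda^\pi_\rho(\tau)=-\frac1\lambda\log\mathbb E\big[e^{-\iota/2-\lambda\psi^\pi_\theta}\mid\tau\big]\le\mathbb E\Big[\psi^\pi_\theta+\frac\iota{2\lambda}\,\Big|\,\tau\Big].
$$
Since $\hat\pi$ is a function of the logs,
$$
\mathbb E\underline J(\hat\pi)\le\mathbb EJ^{\rm or}(\hat\pi)+\frac K{2\lambda}\le\mathbb EJ(\hat\pi)+\mathbb E\max_\pi\{J^{\rm or}(\pi)-J(\pi)\}+\frac K{2\lambda}.\tag{6}
$$
Combine (5), (6), Lemma 2 and $\underline J(\hat\pi)\ge\underline J(\pi^*)$. ∎

Only the leak of the true game appears in (1). The other games in $\mathcal M$ may leak arbitrarily much. The next result, proved in Appendix D, shows that the first term of (1) cannot be improved.

**Theorem 3 (Lower bound).** *Let $C\ge8$, $H\ge T\ge4$ and $K\ge1$. There are two games $\rho_\pm$ with binary moves and three positions, and a class $\Pi=\{\pi^0,\pi^1\}$, with the following properties. Both games satisfy Assumption 1, cover both pairs, and have leak at most $K$. They have the same law of logs, and*
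$$
J_{\rho_\pm}(\pi^0)=\frac H2,\qquad J_{\rho_\pm}(\pi^1)=\frac H2\pm G,\qquad G\gtrsim\min\{H,CT^2K\}.
$$
*Hence, for every $n$, any rule that selects from $\Pi$ has expected regret at least $G/2$ in one of the games.*

In this range of parameters, the largest disagreement between observationally equivalent games of leak at most $K$ is therefore $\Theta(\min\{H,CT^2K\})$. The minimax regret as $n\to\infty$ has the same order, in the worst case over finite classes with a covered optimal pair.

**Remark 1.** Ordinary concentrability, with $P_\theta(Y_h=y)$ in place of $m_h(y)$, is not enough. Let $V$ be a fixed bit with mean $2/3$ in one game and $1/3$ in the other. Bob's move 1 pays $V$, and all other moves pay 0. At his first turn he commits to repeating one move forever. He chooses move 1 with probability $1/4$ if $V$ has its likelier value, and $1/2$ otherwise. The two games have the same logs and $K\le\log2$. The policy in which Bob always plays 1, with Alice unchanged, has concentrability at most 4. Yet its two values differ by order $H$.

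## 6. Conclusion

Under mixing and coverage, the cost of unrecorded private information is set by how much of it the logs reveal. The worst-case price is of order $CT^2$ units of reward per nat. Memoryless private information can cost a constant fraction of the total reward, while the cost of a fixed finite secret does not grow with the horizon.

Three questions remain open. For private information that responds to past moves, we have only Proposition 2. We make no claim that (3) can be computed efficiently. Finally, our benchmark is the best pair in $\Pi$, which can use the secret only through the position and Bob's proposals. The price of competing with a fully informed team is not determined here.

## Appendix A. Preliminary Facts

Let $L=T+1\le2T$.

**Fact 1** (Cohen et al. 1993, Del Moral et al. 2003). *Suppose any two rows of a Markov kernel are within total variation $\alpha$. Then the kernel contracts every $f$-divergence, including $D^2$, by the factor $\alpha$. By the $\chi^2$ case, a function of its input and a function of its output have correlation at most $\sqrt\alpha$ in absolute value.*

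The next fact goes back to Jayram (2009). We include a proof.

**Fact 2.** *Let $\mu,\nu$ be laws of a finite sequence, and let $\gamma_t$ be the squared Hellinger distance between their $t$-th conditional laws given the past. Then $D^2(\mu,\nu)\le42\,\mathbb E_\mu\sum_t\gamma_t$.*

*Proof.* Work under $\mu$. Let $l_t$ be the square root of the $t$-th conditional likelihood ratio of $\nu$ to $\mu$, and let $M_t=l_1\cdots l_t$. Given the past, $1-l_t$ has mean $\gamma_t/2$ and second moment at most $\gamma_t$.

Let $\Phi$ be the continuously differentiable convex function that equals $1-u$ on $[0,2]$, has $\Phi''=1$ on $(2,3)$, and equals $-3/2$ on $[3,\infty)$. If $M_{t-1}\le6$, Taylor's formula bounds the conditional mean of $\Phi(M_t)-\Phi(M_{t-1})$ by $3\gamma_t+18\gamma_t$. If $M_{t-1}>6$, the increment is at most $\frac52\mathbf 1\{l_t<1/2\}$, whose conditional mean is at most $10\gamma_t$. Since $\Phi(1)=0$ and $\Phi(u)\ge1-u$, the final value $M$ satisfies
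$$
D^2(\mu,\nu)/2=\mathbb E(1-M)\le\mathbb E\Phi(M)\le21\,\mathbb E\sum_t\gamma_t.\qquad∎
$$

Step $h$ generates $(A_h,X_{h+1})$. The *window* of $h$ consists of the steps $\max(1,h-T),\dots,h$.

**Fact 3.** *Let $\mu$ be a product over steps of kernels of total mass at most one. Let $u_h$ be a function of $\mathcal F_{h+1}$. Suppose that, from each history $\mathcal F_{h-T}$ of positive weight, the integral of $e^{u_h}$ against the kernels in the window of $h$ is at most one. Then $\int\exp(L^{-1}\sum_hu_h)\,d\mu\le1$.*

*Proof.* Indices in one residue class modulo $L$ have disjoint windows. Integrating backwards gives $\int\exp(\sum_{h\equiv j}u_h)\,d\mu\le1$ for each class $j$. Average the $L$ exponents and use convexity. ∎

## Appendix B. Proof of Lemma 1

Unprimed quantities belong to $\theta$ and primed ones to $\theta'$. Let $\mu=\sqrt{P_\theta P_{\theta'}}$, which has the product form of Fact 3. Let $s=\pm4\lambda$, so $|s|=1/(1000\,CT^2)$. Define
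$$
\varepsilon_h=\sum_yd_h(y)\,D^2\big(p_h(\cdot\mid y),p_h'(\cdot\mid y)\big),\qquad\varepsilon=\sum_h\varepsilon_h .
$$
We split the difference of the scores into three centered sums. We then show that the mass which $\mu$ loses where the types differ pays for their fluctuations.

**Step 1: Decomposition.** Put $e_h=f_h-f_h'$ and
$$
\Delta_h(y)=\langle p_h(\cdot\mid y)-p_h'(\cdot\mid y),f'_{h+1}\rangle,\qquad\xi_h=e_{h+1}(X_{h+1})-\langle p_h(\cdot\mid Y_h),e_{h+1}\rangle .
$$
Let $\sigma_h^2(y)$ be the variance of $e_{h+1}$ under $p_h(\cdot\mid y)$. Both $f_h$ and $f_h'$ have oscillation at most $2T$, so
$$
|\Delta_h|\le2T,\qquad|\xi_h|\le4T,\qquad\sigma_h^2\le4T^2,\qquad\langle d_h,\Delta_h^2\rangle\le4T^2\varepsilon_h.\tag{7}
$$
We have $Q_h(y)-Q_h'(y)=\langle p_h(\cdot\mid y),e_{h+1}\rangle+\Delta_h(y)$. It follows that
$$
e_h(x)=\mathbb E^\pi_\theta\Big[\sum_{t\ge h}\Delta_t(Y_t)\,\Big|\,X_h=x\Big],\qquad\delta_h-\delta_h'=\xi_h-\Delta_h(Y_h).\tag{8}
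$$
In particular $J_\theta(\pi)-J_{\theta'}(\pi)=\sum_h\langle d_h,\Delta_h\rangle$. With $\zeta_h=\langle d_h,\Delta_h\rangle-w_h\Delta_h(Y_h)$, we obtain
$$
\psi^\pi_\theta-\psi^\pi_{\theta'}=\sum_hw_h\xi_h+\sum_h\zeta_h+\sum_h(w_h-w_h')\delta_h' .
$$
Thus $s(\psi^\pi_\theta-\psi^\pi_{\theta'})=G_1+G_2+G_3+G_4$, where
$$
\begin{aligned}
G_1&=s\sum_hw_h\xi_h-2s^2\sum_hw_h^2\sigma_h^2(Y_h),\\
G_2&=s\sum_h\zeta_h-16s^2CT^3\varepsilon,\\
G_3&=s\sum_h(w_h-w_h')\delta_h'-s^2T^2\sum_h(w_h-w_h')^2,\\
G_4&=s^2\sum_h\big[2w_h^2\sigma_h^2(Y_h)+T^2(w_h-w_h')^2\big]+16s^2CT^3\varepsilon .
\end{aligned}
$$
The exponent in Lemma 1 is the average of the four $G_j$. By convexity, it suffices to show that $\int e^{G_j}d\mu\le1$ for each $j$.

**Step 2: The centered terms.** By Cauchy–Schwarz, $\int e^Gd\mu\le1$ whenever $e^{2G}$ has mean at most one under either $P_\theta$ or $P_{\theta'}$. We also use that a centered variable $u$ with $|u|\le1$ satisfies $\mathbb Ee^u\le\exp(\mathbb Eu^2)$.

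Under $P_\theta$, the variable $2sw_h\xi_h$ is centered given $(\mathcal F_h,A_h)$ and is bounded by one. Hence $\mathbb E_{P_\theta}e^{2G_1}\le1$.

Coverage gives $w_h=d_h(Y_h)/m_h(Y_h)$ under $P_\theta$. So, given $\mathcal F_{h-T}$, the variable $\zeta_h$ is centered and has second moment at most $C\langle d_h,\Delta_h^2\rangle\le4CT^2\varepsilon_h$. Also $|2sL\zeta_h|\le8|s|LCT\le1$. Apply Fact 3 to $P_\theta$ with $u_h=2sL\zeta_h-16s^2L^2CT^2\varepsilon_h$. Since $L\le2T$, this gives $\mathbb E_{P_\theta}e^{2G_2}\le1$.

Under $P_{\theta'}$, given $(\mathcal F_h,A_h)$, the variable $\delta_h'$ is centered and lies in an interval of length $2T$. Hoeffding's lemma gives $\mathbb E_{P_{\theta'}}e^{2G_3}\le1$.

**Step 3: Two perturbation bounds.** We claim that
$$
\sum_h\langle d_h,\sigma_h^2\rangle\le32\,T^3\varepsilon,\qquad\sum_hD^2(d_h,d_h')\le490\,T\varepsilon.\tag{9}
$$

Run $\pi$ in type $\theta$. By (8), $\xi_h$ is the increment of the Doob martingale of $\sum_t\Delta_t(Y_t)$ when $X_{h+1}$ is revealed. The first sum in (9) is therefore at most the variance of $\sum_t\Delta_t(Y_t)$. By Fact 1, terms $j+1$ steps apart have correlation at most $2^{-\lfloor j/T\rfloor/2}$. So the variance is at most
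$$
\Big(1+\frac{2T}{1-2^{-1/2}}\Big)\sum_t\langle d_t,\Delta_t^2\rangle\le8T\cdot4T^2\varepsilon .
$$

For the second sum, let $a_h$ be the Hellinger distance between the laws of $X_h$ under $\pi$ in the two types. Then $D(d_h,d'_h)\le a_h$. Compare both laws with the one obtained by using the kernels of $\theta$ before step $h-T$ and those of $\theta'$ from then on. Facts 1 and 2 give
$$
a_h\le2^{-1/2}a_{h-T}+\Big(42\sum_{t=h-T}^{h-1}\varepsilon_t\Big)^{1/2},
$$
where terms with nonpositive indices are zero. Minkowski's inequality yields $\sum_ha_h^2\le(1-2^{-1/2})^{-2}\,42\,T\varepsilon\le490\,T\varepsilon$.

**Step 4: One window.** Fix $h$ and a history $\mathcal F_{h-T}$ that has positive probability under both types. Let $\Omega,\Omega'$ be the two conditional laws of the logged steps in the window of $h$, and let $\eta=D^2(\Omega,\Omega')$.

The pair $(Y_h,X_{h+1})$ has law $m_h\otimes p_h$ under $\Omega$ and $m_h'\otimes p_h'$ under $\Omega'$. By data processing, both $D^2(m_h,m_h')$ and $D^2(m_h\otimes p_h,m'_h\otimes p'_h)$ are at most $\eta$. Coverage and the triangle inequality then give
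$$
\varepsilon_h\le C\,D^2(m_h\otimes p_h,m_h\otimes p_h')\le4C\eta.\tag{10}
$$

To compare the weights, let $w_h^\circ=\min\{C,d_h'/m_h\}$. Wherever $m_h>0$,
$$
|w_h-w_h^\circ|\le2\sqrt C\,\frac{|\sqrt{d_h}-\sqrt{d_h'}|}{\sqrt{m_h}},\qquad
|w_h^\circ-w_h'|\le C\frac{|m_h-m_h'|}{\max(m_h,m_h')}\le2C\,\frac{|\sqrt{m_h}-\sqrt{m_h'}|}{\sqrt{m_h}} .
$$
Together with coverage, this gives
$$
\mathbb E_\Omega(w_h-w_h')^2\le8C\,D^2(d_h,d_h')+8C^2\eta,\qquad\mathbb E_\Omega\,w_h^2\sigma_h^2(Y_h)\le C\langle d_h,\sigma_h^2\rangle.\tag{11}
$$

Define
$$
g_h=Ls^2\big[2w_h^2\sigma_h^2(Y_h)+T^2(w_h-w_h')^2\big],\qquad\beta_h=3Ls^2C\big[2\langle d_h,\sigma_h^2\rangle+8T^2D^2(d_h,d_h')\big].
$$
By (7), $0\le g_h\le9Ls^2C^2T^2\le1/4$. By (11),
$$
3\mathbb E_\Omega g_h\le\beta_h+24Ls^2C^2T^2\eta\le\beta_h+\eta/8.
$$
Now use $\sum\sqrt{\Omega\Omega'}=1-\eta/2$, the bound $e^{g_h}\le1+2g_h$, and the pointwise inequality $2\sqrt{\Omega\Omega'}\le3\Omega+(\sqrt\Omega-\sqrt{\Omega'})^2$. These give
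$$
\sum\sqrt{\Omega\Omega'}\,e^{g_h}\le1-\frac\eta2+3\mathbb E_\Omega g_h+\frac\eta4\le1+\beta_h-\frac\eta8\le\exp\Big(\beta_h-\frac{\varepsilon_h}{32C}\Big).
$$
The last step uses (10). The final expression does not depend on the history.

**Step 5: The term $G_4$.** By Step 4, Fact 3 applies to $\mu$ with $u_h=g_h-\beta_h+\varepsilon_h/(32C)$. By (9),
$$
\frac1L\sum_h\beta_h+16s^2CT^3\varepsilon\le12000\,s^2CT^3\varepsilon=\frac{0.012\,\varepsilon}{CT}\le\frac{\varepsilon}{32CL}.
$$
Hence $G_4\le L^{-1}\sum_hu_h$, and so $\int e^{G_4}d\mu\le1$. ∎

## Appendix C. Proof of Lemma 2

Fix $\pi$, $\theta$ and $0<s\le1/(2CT^2)$, and let $M=\sum_hw_h\delta_h$. Under $P_\theta$, Hoeffding's lemma gives $\mathbb E\exp(2sM-2s^2T^2\sum_hw_h^2)\le1$. By Cauchy–Schwarz and $w_h^2\le Cw_h$,
$$
\mathbb Ee^{sM}\le\Big(\mathbb E\exp\Big\{2s^2CT^2\sum_hw_h\Big\}\Big)^{1/2}.
$$
We have $\mathbb E[w_h\mid\mathcal F_{h-T}]\le\sum_yd_h(y)=1$ and $2Ls^2CT^2w_h\le1$. Since $e^u\le1+2u$ on $[0,1]$, Fact 3 applies with $u_h=2Ls^2CT^2(w_h-2)$. It yields $\mathbb Ee^{sM}\le\exp(2s^2CT^2H)$.

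Now average over $\theta$. Since $J_\theta(\pi)\in[0,H]$, Hoeffding's lemma gives
$$
\mathbb E\exp\{s(\psi^\pi_\theta-J(\pi))\}\le e^{s^2v},\qquad v=H^2/8+2CT^2H .
$$
By independence and Jensen's inequality, the expected maximum in the lemma is at most $\log|\Pi|/(ns)+sv$. Optimize over $0<s\le1/(2CT^2)$. ∎

## Appendix D. Proof of Theorem 3

Let
$$
k=\lfloor T/2\rfloor-1,\qquad\ell=2k+2,\qquad q=\frac2{Ck},\qquad N=\min\{\lfloor H/\ell\rfloor,\lfloor K/q\rfloor\}.
$$
Then $k\ge\max(1,T/5)$, $\ell\le T$, $q\le1/4$ and $N\ge1$. The positions are $\perp,0,1$, with rewards $\frac12,0,1$.

The game consists of $N$ sessions of $\ell$ steps, each starting at $\perp$. After the last session every step leads to $\perp$, and the behavior and both policy pairs play 0. Each session has its own independent private bit $V$, with mean $2/3$ in $\rho_+$ and $1/3$ in $\rho_-$.

**Dynamics within a session.**

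- At step 1, Alice's move 1 replaces the position by a fair bit.
- At steps $2,4,\dots,2k$, Bob's move 1 at $\perp$ replaces it by $V$. We call this a *probe*.
- At steps $3,5,\dots,2k+1$, Alice's move 1 replaces it by $\perp$.
- Step $\ell$ always leads to $\perp$.

All other moves leave the position unchanged.

**Behavior.** Alice's first move is a fair coin. If the position is then $\perp$, Bob probes with probability $q$ when $V$ has its likelier value, and with probability $2q$ otherwise. If he probes, both players play 1 through step $2k+1$. All remaining moves are 0.

**Policies and values.** The pair $\pi^0$ always plays 0, so its value is $H/2$. Under $\pi^1$, Bob probes at step $2j$ with probability $1/(k-j+1)$ if the position is $\perp$, and all other moves are 0. He therefore probes exactly once, at a uniformly random $j\le k$.

The reward then equals $V$ for $2(k-j)+2$ steps, which is $\ell/2$ steps on average. Each session contributes $\pm\ell/12$ relative to $\pi^0$. Hence
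$$
G=\frac{N\ell}{12}\ge\frac1{24}\min\Big\{H,\frac{Ck\ell K}2\Big\}\gtrsim\min\{H,CT^2K\}.
$$

**Mixing and coverage.** Any $T$ consecutive steps contain a reset, so Assumption 1 holds. Given the type, the logged sessions are independent, so $m_h$ is the marginal law of $(X_h,A_h)$.

Each input with move 0 that either pair visits has logged probability at least $1/4$. The only other input visited is $(\perp,1)$ at a probing step. It has probability $1/k$ under $\pi^1$ and at least $q/2=1/(Ck)$ in the logs. So every type covers both pairs.

**Logs and leak.** If Alice's first move is 1, the log of the session is independent of $V$. Otherwise it has three possible values: no probe, probes showing the likelier bit, and probes showing the other bit. Given the likelier and the other value of $V$, their probabilities are
$$
(1-q,\ q,\ 0)\qquad\text{and}\qquad(1-2q,\ 0,\ 2q).
$$
The mixture is $(1-\frac{4q}3,\frac{2q}3,\frac{2q}3)$. It is symmetric in the two bits, so $\rho_+$ and $\rho_-$ have the same law of logs.

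The $\chi^2$ divergences of the two vectors from the mixture are at most $q$ and $4q$. Since $\mathrm{KL}\le\chi^2$, one session leaks at most $\frac12(\frac23q+\frac43q)=q$. The sessions are independent, so the total leak is at most $Nq\le K$.

Finally, a selection rule chooses $\pi^1$ with the same probability in both games. Its two expected regrets therefore sum to $G$. ∎

## References

Abadie A, Agarwal A, Dwivedi R, Shah A (2024). Doubly robust inference in causal latent factor models. arXiv:2402.11652.

Aumann RJ, Maschler M (1995). *Repeated Games with Incomplete Information.* MIT Press.

Barron AR, Cover TM (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Bennett A, Kallus N (2021). Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. arXiv:2110.15332.

Bruns-Smith D (2021). Model-free and model-based policy evaluation when causality is uncertain. *ICML.*

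Cohen JE, Iwasa Y, Rautu G, Ruskai MB, Seneta E, Zbaganu G (1993). Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.* 179.

D'Amour A (2019). Comment: Reflections on the deconfounder. arXiv:1910.08042.

Deaner B, Hsiang CW, Zeleneev A (2025). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Del Moral P, Ledoux M, Miclo L (2003). On contraction properties of Markov kernels. *Probab. Theory Related Fields* 126.

Fu Z, Qi Z, Yang Z, Wang Z, Wang L (2022). Offline reinforcement learning for human-guided human-machine interaction with private information. arXiv:2212.12167, version of December 2022.

Gossner O (2011). Simple bounds on the value of a reputation. *Econometrica* 79.

Hahn J, Newey W (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Hu Y, Wager S (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.

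Jayram TS (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM.*

Jiang Z, Wei L, Kocaoglu M (2023). Approximate causal effect identification under weak confounding. arXiv:2306.13242.

Kallus N, Uehara M (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *J. Mach. Learn. Res.* 21.

Kallus N, Zhou A (2020). Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS.*

Kausik C, Lu Y, Tan K, Makar M, Wang Y, Tewari A (2024). Offline policy evaluation and optimization under confounding. *AISTATS.* arXiv:2211.16583.

Pace A, Yèche H, Schölkopf B, Rätsch G, Tennenholtz G (2023). Delphic offline reinforcement learning under nonidentifiable hidden confounding. arXiv:2306.01157.

Tennenholtz G, Mannor S, Shalit U (2020). Off-policy evaluation in partially observable environments. *AAAI.*

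Uehara M, Sun W (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR.*

Wang J, Qi Z, Shi C (2022). Blessing from human-AI interaction: Super reinforcement learning in confounded environments. arXiv:2209.15448.

Wang Y, Blei DM (2019). The blessings of multiple causes. *J. Amer. Statist. Assoc.* 114.

Zhang T (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* 34.
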